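# Long-Step Path Following in Two-Stage Stochastic Programs of Fixed Block Size: Arbitrary Scenarios and Most First-Stage Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the long-step primal-dual interior-point method, with barrier terms weighted by probabilities, on strictly feasible two-stage stochastic linear programs. The first-stage feasible set is bounded, recourse is relatively complete, and the second-stage value functions have a common Lipschitz constant. We fix the number $m$ of first-stage variables, the size of a scenario block and the aspect ratio of the feasible set, and we normalize units. The scenarios are otherwise arbitrary. For all first-stage cost vectors in the unit ball outside a set of measure $\delta$, the method reduces the duality measure from $1$ to $\varepsilon$ in $O\big((\delta^{-1}\log(2/\varepsilon))^{O(m)}\big)$ iterations. The bound involves neither the number of scenarios nor any nondegeneracy or strong convexity. The mean length of the central path, in the relative maximum norm, is $O(\log^2(2/\varepsilon))$, and this order is attained. Examples show that an exceptional set is necessary and that randomly perturbed costs do not yield a bound polynomial in the dimensions.

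**Key Words:** Stochastic programs with recourse, interior-point methods, smoothed analysis, lineality regions, zonotopes, stability

**AMS subject classification:** 90C15, 90C51, 90C31

## 1 Introduction

The subject of this paper is the number of Newton steps that a standard interior-point method spends on a two-stage stochastic linear program with very many scenarios. The program is

$$\min\{c^Tx+Q(x)\ :\ x\in\mathbb R^m\} \tag{1.1}$$

where

$$Q(x)=\sum_{i=1}^N p_if_i(x) \tag{1.2}$$

and

$$f_i(x)=\min\{q_i^Ty\ :\ W_iy=z_i-A_ix,\ y\in\mathbb R^{\bar m}_+\}. \tag{1.3}$$

The $p_i>0$ are probabilities, and all data in (1.3) may depend on $i$. First-stage constraints, with their slack variables, are listed among the rows of every scenario. This gives them barrier weight one, while the constraints proper to scenario $i$ have weight $p_i$.

For equal probabilities, the method described in Section 2 is the usual long-step method for a linear program with $N\bar m$ sign constraints. Its classical guarantee is as follows ([4], [9], [19]).

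**Theorem 1.1** *Let $p_i=1/N$. Started in its neighbourhood of the central path with duality measure $\tau^0$, the long-step method reaches duality measure $\varepsilon\le\tau^0/2$ in $O(N\bar m\log(\tau^0/\varepsilon))$ iterations.*

Short-step methods replace $N$ by $\sqrt N$, and the same two orders appear for barrier decomposition methods [20]. Observed iteration counts grow far more slowly [7].

The gap is related to the curvature of $Q$. At duality measure $\tau$, the barrier rounds off the sharpest kinks of each $f_i$ on a scale of about $\tau$. Steps stay long if the first-stage Newton direction is not much longer than this. Schultz [15], [16] showed that the expected recourse draws its curvature from probability mass near the facets of the lineality regions of the second stage. He derived strong convexity from a lower bound on a density.

We start from that idea but assume nothing about how the scenarios are distributed. We show that, for most $c$, the solution lies where the facets supply enough curvature. Suppose that the program is strictly feasible, that the $f_i$ have a common domain of diameter at most $1$ containing a ball of radius $1/\kappa$, and that they are 1-Lipschitz there. Theorem 3.4 states that, for all $c$ in the unit ball outside a set of measure $\delta$, the method needs at most

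$$C\,\delta^{-4m-4}\log^{12m+9}(2/\varepsilon) \tag{1.4}$$

iterations to pass from $\tau=1$ to $\tau\le\varepsilon$. Here $C$ depends only on $m$, $\bar m$, $\kappa$ and the parameters of the method. Thus noise in just $m$ entries of the data gives a polylogarithmic bound, however many scenarios an adversary supplies.

The closest earlier result known to us is due to Mehrotra and Özevin [11], from whom we take the weighting by probabilities. They obtain a scenario-independent bound for a decomposition method under a probabilistic self-concordance hypothesis. For general linear programs, the average-case and smoothed bounds in [2], [6] retain the square root of the problem size. The logarithmic estimate in [12] is heuristic, and polynomial worst-case lower bounds are known [18]. The rank-dependent bounds in [10] concern a different central path. Cutting-plane methods also need a number of iterations independent of $N$; the point of (1.4) is that it holds for the ordinary Newton direction and step rule.

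Section 2 bounds the Newton direction by a ratio of a volume and a determinant. Section 3 estimates both through the lineality regions and proves (1.4). Section 4 treats stability of solutions, the length of the central path and lower bounds. Section 5 lists what remains open.

## 2 Recourse Models and Newton Steps

Norms are Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^m$, and "vol" is Lebesgue measure. We consider $c\in\mathbb B$ and require the following.

**(A1)** Every $W_i$ has full row rank. There are $x$, $y_i>0$ and $u_i$ with $A_ix+W_iy_i=z_i$ and $W_i^Tu_i<q_i$ for all $i$.

**(A2)** All $f_i$ have the same effective domain $X$. It has diameter at most $1$ and contains a ball of radius $1/\kappa$.

**(A3)** Every $f_i$ is Lipschitz on $X$ with constant $1$.

The common domain in (A2) expresses relatively complete recourse. The constants $1$ only fix the units. If the diameter is $D$ and both $\|c\|$ and the Lipschitz constants are at most $L$, rescaling replaces $\varepsilon$ by $\varepsilon/(LD)$.

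An *interior point* is a tuple $w=(x,y,u,r)$ with

$$A_ix+W_iy_i=z_i,\quad W_i^Tu_i+r_i=q_i,\quad \sum_ip_iA_i^Tu_i=c,\quad y_i,r_i>0. \tag{2.1}$$

Its duality measure is $\tau=\bar m^{-1}\sum_ip_iy_i^Tr_i$, and its duality gap is $\bar m\tau$.

Since $X$ is bounded, $x$ is determined by $y$ and can be eliminated. By (A1) and (A2), the resulting standard-form program is strictly feasible and has a bounded solution set, so its dual is strictly feasible too. It is then a standard fact that $w\mapsto(y_{ij}r_{ij})_{i,j}$ is a homeomorphism from the interior points onto the positive orthant [14]. The points with all products equal form the central path.

Fix $\gamma,\sigma\in(0,1)$. Let $\mathcal N(c)$ be the set of interior points with

$$\gamma\tau\le y_{ij}r_{ij}\le\tau/\gamma\qquad\text{for all } i,j.$$

At $w\in\mathcal N(c)$, the *long-step method* computes the direction $\Delta w$ that preserves the equations in (2.1) and satisfies

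$$r_{ij}\Delta y_{ij}+y_{ij}\Delta r_{ij}=\sigma\tau-y_{ij}r_{ij}. \tag{2.2}$$

It takes the largest step $\alpha\le1$ for which the segment $[w,w+\alpha\Delta w]$ lies in $\mathcal N(c)$. Since $\sum_ip_i\Delta y_i^T\Delta r_i=0$, this multiplies $\tau$ by $1-(1-\sigma)\alpha$.

Unless stated otherwise, $C,C_1,\dots$ denote constants depending only on $m,\bar m,\kappa,\gamma,\sigma$. The value of $C$ may change from line to line.

For the rest of this section, fix $w\in\mathcal N(c)$ and put $\beta=2\bar m/\gamma$ and $\bar\tau=\min\{\tau,1\}$. Recall the approximate subdifferential

$$\partial_\eta f(x)=\{g:\ f(x')\ge f(x)+g^T(x'-x)-\eta\ \text{ for all } x'\}.$$

We write

$$D_i=\partial_{\beta\tau}f_i(x),\qquad \omega_i(\xi)=\sup\{(g-g')^T\xi:\ g,g'\in D_i\}.$$

**Lemma 2.1** *For all $i$, we have $-A_i^Tu_i\in D_i$ and $D_i\subset C\max\{1,\tau\}\,\mathbb B$.*

**Proof:** Let $r'=q_i-W_i^Tu'\ge0$. Weak duality gives

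$$f_i(x')\ge u'^T(z_i-A_ix')=q_i^Ty_i-r'^Ty_i-u'^TA_i(x'-x).$$

Hence

$$-A_i^Tu'\in D_i\quad\text{whenever}\quad 0\le q_i-W_i^Tu'\le2r_i. \tag{2.3}$$

This proves the first claim. Taking $u'=u_i$ and $x'=x$ also shows $q_i^Ty_i\le f_i(x)+\beta\tau$.

Now let $x'\in X$, and let $y_i'$ be optimal for $f_i(x')$. Then

$$\sum_ip_ir_i^Ty_i'=c^Tx'+Q(x')-\sum_ip_iz_i^Tu_i\le2+\bar m\tau.$$

So some $i$ has $r_i^Ty_i'\le2+\bar m\tau$. For this $i$ we get $\lambda y_i'\le y_i$, where $\lambda=\gamma\tau/(2+\bar m\tau)\le1$. The vector $(1+\lambda)y_i-\lambda y_i'$ is nonnegative, which shows $x-\lambda(x'-x)\in X$.

Thus $X$ contains both sets $x\pm\lambda(X-x)$, and hence $x+\frac\lambda2(X-X)$. In particular it contains the ball of radius $\lambda/\kappa$ about $x$. By (A3), every $g\in D_i$ satisfies $\|g\|\le1+\beta\tau\kappa/\lambda$. ∎

Define

$$S_i=\operatorname{diag}\big(\sqrt{y_{ij}/r_{ij}}\big),\qquad G_i=\tau^{-1/2}S_iW_i^T(W_iS_i^2W_i^T)^{-1}A_i,\qquad H=\sum_ip_iG_i^TG_i.$$

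**Lemma 2.2** *(i) For all $i$ and all $\xi\in\mathbb R^m$,*

$$\omega_i(\xi)/C\le\tau\|G_i\xi\|\le C\omega_i(\xi),\qquad \|\xi\|/C\le\|G_i\xi\|\le C\|\xi\|/\bar\tau.$$

*(ii) We have $H\Delta x=-\sum_ip_iG_i^Tb_i$ with $\|b_i\|\le C$. All ratios $|\Delta y_{ij}|/y_{ij}$ and $|\Delta r_{ij}|/r_{ij}$ are at most $C(1+\|\Delta x\|/\bar\tau)$. This part also holds for $\sigma=0$.*

*(iii) We have $\|\Delta x\|\le C$, and the step length satisfies $\alpha\ge C^{-1}(1+\|\Delta x\|/\bar\tau)^{-2}$.*

**Proof:** (i) Suppose $\|G_i\xi\|\le\sqrt\gamma$. Put $v=(W_iS_i^2W_i^T)^{-1}A_i\xi$ and $h=S_i^2W_i^Tv$. Then

$$W_ih=A_i\xi,\qquad |h_j|\le y_{ij},\qquad |(W_i^Tv)_j|\le r_{ij},\qquad v^TA_i\xi=\tau\|G_i\xi\|^2.$$

So $y_i\mp h$ is feasible at $x\pm\xi$. This forces $\|\xi\|\le1$, which gives the lower bound on $\|G_i\xi\|$ by homogeneity. It also gives

$$\omega_i(\xi)-2\beta\tau\le f_i(x+\xi)+f_i(x-\xi)-2f_i(x)\le2\beta\tau.$$

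If $\|G_i\xi\|=\sqrt\gamma$, then (2.3) with $u'=u_i\pm v$ yields $\omega_i(\xi)\ge2\gamma\tau$. Homogeneity proves the comparison with $\omega_i$, and Lemma 2.1 proves the remaining inequality.

(ii) Put $d_i=S_i^{-1}\Delta y_i/\sqrt\tau$ and $d_i'=S_i\Delta r_i/\sqrt\tau$. By (2.2), $d_i+d_i'=b_i$, where

$$b_{ij}=(\sigma\tau-y_{ij}r_{ij})/\sqrt{\tau y_{ij}r_{ij}}$$

is bounded. Let $\Pi_i$ be the orthogonal projection onto the range of $S_iW_i^T$. Preserving (2.1) means

$$\Pi_id_i=-G_i\Delta x,\qquad \Pi_id_i'=d_i',\qquad \sum_ip_iG_i^Td_i'=0.$$

Hence $d_i'=\Pi_ib_i+G_i\Delta x$, and the equation for $\Delta x$ follows. The ratios in question are at most $C|d_{ij}|$ and $C|d_{ij}'|$, so (i) bounds them.

(iii) The Cauchy–Schwarz inequality and (ii) give $\Delta x^TH\Delta x\le C$. By (i), $\|\Delta x\|\le C$. After a step $\alpha$, the products are

$$(1-\alpha)y_{ij}r_{ij}+\alpha\sigma\tau+\alpha^2\Delta y_{ij}\Delta r_{ij}.$$

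They satisfy both inequalities defining $\mathcal N(c)$ as long as $\alpha|\Delta y_{ij}\Delta r_{ij}|\le\sigma(1-\gamma)\tau$ for all $i,j$. The factors then remain positive by continuity. Now apply (ii). ∎

Lemma 2.2 already gives $O(\varepsilon^{-2})$ iterations from $\tau=1$ to $\tau\le\varepsilon$, for every $c$. To do better we need to control $\|\Delta x\|/\tau$. The matrix $H$ can be very badly conditioned, so we use its determinant instead of its smallest eigenvalue.

**Lemma 2.3** *Let $\tau\le1$ and $Z=\sum_ip_i(D_i-D_i)$. Then*

$$\frac{\|\Delta x\|}{\tau}\le C\,\frac{\operatorname{vol}Z}{\det(\tau^2H)}.$$

**Proof:** The symmetric convex body $E=\{\sum_ip_iG_i^Tb_i':\|b_i'\|\le1\}$ has support function $\sum_ip_i\|G_i\xi\|$. Lemma 2.2(i) gives $\tau E\subset CZ$.

If $\|\xi\|\le\tau/C$, then $\|G_i\xi\|\le1$ for all $i$, so $H\xi\in E$. Therefore $H^{-1}E$ contains a ball of radius $\tau/C$ about the origin. By Lemma 2.2(ii), it also contains $\Delta x/C$. Taking the convex hull, we obtain

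$$\tau^{m-1}\|\Delta x\|\le C\operatorname{vol}(H^{-1}E)\le C\tau^{-m}\operatorname{vol}Z/\det H.\qquad ∎$$

## 3 Iteration Bounds

We first replace the boundary of $X$ by kinks of bounded size. By Lemma 2.1, there is $C_0\ge1$ with $D_i\subset C_0\mathbb B$ whenever $\tau\le1$. Put

$$\tilde f_i(x)=\min_{x'}\{f_i(x')+C_0\|x-x'\|_1\}.$$

This function is finite on $\mathbb R^m$ and equals $f_i$ on $X$. Its conjugate is that of $f_i$, restricted to $[-C_0,C_0]^m$. Consequently, every $w\in\mathcal N(c)$ with $\tau\le1$ satisfies

$$D_i=\partial_{\beta\tau}\tilde f_i(x),\qquad -c\in\sum_ip_i\,\partial_{\beta\tau}\tilde f_i(x). \tag{3.1}$$

Let $x^*(c)$ be an accumulation point of the first-stage component of the central path as $\tau\to0$. It solves (1.1), and (3.1) gives

$$-c\in\sum_ip_i\,\partial\tilde f_i(x^*(c)). \tag{3.2}$$

The function $\tilde f_i$ is the value function of a linear program with $\bar m+2m$ variables. Hence $\tilde f_i=\max_k\ell_{ik}$, with at most $M=2^{\bar m+2m}$ affine pieces, one for each lineality region. Their gradients lie in $[-C_0,C_0]^m$. By linear programming duality (cf. [8]),

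$$\partial_\eta\tilde f_i(x)=\Big\{\sum_k\lambda_k\nabla\ell_{ik}:\ \lambda\ge0,\ \sum_k\lambda_k=1,\ \sum_k\lambda_k(\tilde f_i(x)-\ell_{ik}(x))\le\eta\Big\}. \tag{3.3}$$

A *wall* is a triple $j=(i,k,l)$ with $k\ne l$. It carries the data

$$h_j=\ell_{ik}-\ell_{il},\qquad a_j=\nabla h_j,\qquad \pi_j=p_i.$$

It is *active* at $x$ if $\ell_{ik}(x)=\ell_{il}(x)=\tilde f_i(x)$. For a set $J$ of $m$ walls, let $a_J$ be the matrix with columns $a_j$, $j\in J$, and let $\pi_J=\prod_{j\in J}\pi_j$. Whatever $N$ is,

$$\|a_j\|\le C,\qquad \sum_J\pi_J\le M^{2m}. \tag{3.4}$$

For $\eta\ge0$ and a compact convex set $B$, define

$$\theta_j(B)=\min\Big\{1,\frac{\eta}{\min_B|h_j|}\Big\},\qquad Z_\eta(B)=\sum_j\pi_j\theta_j(B)\,[-a_j,a_j],$$

with $\theta_j(B)=1$ if $h_j$ has a zero in $B$. The volume formula for zonotopes [17] reads

$$\operatorname{vol}Z_\eta(B)=2^m\sum_J\pi_J|\det a_J|\prod_{j\in J}\theta_j(B). \tag{3.5}$$

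The compact set $\mathcal C_\eta(B)=\bigcup_{x\in B}\sum_ip_i\partial_\eta\tilde f_i(x)$ satisfies

$$\mathcal C_\eta(B)-\mathcal C_\eta(B)\subset3Z_\eta(B). \tag{3.6}$$

Indeed, let the piece $k$ be maximal at $x\in B$. By (3.3), each element of $\partial_\eta\tilde f_i(x)$ has the form

$$\nabla\ell_{ik}-\sum_{l\ne k}\lambda_la_{(i,k,l)},\qquad 0\le\lambda_l\le\theta_{(i,k,l)}(B).$$

If $k'\ne k$ is maximal at a point of $B$, then $h_{(i,k,k')}$ has a zero in $B$, so $\theta_{(i,k,k')}(B)=1$. Subtracting two such representations and summing over $i$ proves (3.6).

Divide $\mathbb R^m$ into a grid of closed cubes of side $\rho$, and let $\mathcal B_\rho$ consist of those meeting $X$. For $B\in\mathcal B_\rho$, let $B^+$ be the concentric cube of side $3\rho$.

**Lemma 3.1** *If $\eta>0$ and $\rho\ge\eta\log(2+1/\eta)$, then $\sum_{B\in\mathcal B_\rho}\operatorname{vol}Z_\eta(B^+)\le C$.*

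**Proof:** If $\rho\ge1$, there are at most $3^m$ cubes, and (3.4) and (3.5) suffice. Let $\rho<1$, so that the union $X'$ of the cubes has diameter at most $C$.

For $x\in B$ we have $\min_{B^+}|h_j|\ge|h_j(x)|-C_1\rho$. Hence $\theta_j(B^+)\le\vartheta(h_j(x))$, where $\vartheta(t)=1$ for $|t|\le2C_1\rho$ and $\vartheta(t)=\min\{1,2\eta/|t|\}$ otherwise.

The set $h_j(X')$ lies in an interval of length $C$. The integral of $\vartheta$ over such an interval is at most $C(\rho+\eta\log(2+1/\eta))\le C\rho$. If $\det a_J\ne0$, the substitution $x\mapsto(h_j(x))_{j\in J}$ therefore gives

$$\sum_B|\det a_J|\prod_{j\in J}\theta_j(B^+)\le\rho^{-m}\int_{X'}|\det a_J|\prod_{j\in J}\vartheta(h_j(x))\,dx\le C.$$

Sum over $J$, using (3.4) and (3.5). ∎

The determinant in (3.5) is exactly the Jacobian of this substitution. This is why angles between walls, and with them condition numbers of the data, never enter.

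If $\det a_J\ne0$, there is at most one point $x_J$ at which all walls of $J$ are active. For $Y\subset\mathbb R^m$, put

$$\nu(Y)=\sum_{J:\ x_J\in Y}\pi_J(\det a_J)^2.$$

This measure will serve as a lower bound for curvature. The next lemma says that solutions rarely fall where it is small.

**Lemma 3.2** *The set $\{c\in\mathbb B:x^*(c)\in Y\}$ is contained in a set of measure at most $C\sqrt{\nu(Y)}$.*

**Proof:** The polyhedral function $\tilde Q=\sum_ip_i\tilde f_i$ has finitely many distinct subdifferentials. Choose one point of $Y$ for each subdifferential occurring on $Y$. By (3.2), the sets $-\partial\tilde Q(x)$ at these points cover the costs in question.

Each $\partial\tilde Q(x)$ lies in a translate of $\sum\pi_j[-a_j,a_j]$, where $j$ runs over the walls active at $x$. Their total volume is thus at most

$$2^m\sum_{J:\ x_J\in Y}\pi_J|\det a_J|\le2^mM^m\sqrt{\nu(Y)},$$

by the Cauchy–Schwarz inequality and (3.4). ∎

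Let $X(c,t)$ be the set of first-stage components of all $w\in\mathcal N(c)$ with $\tau\le t$.

**Proposition 3.3** *Assume (A1)–(A3) and let $t,\delta\in(0,1]$. For all $c\in\mathbb B$ outside a set of measure at most $\delta$,*

$$\operatorname{diam}X(c,t)\le C\delta^{-1}t\log(2/t).$$

**Proof:** The conditions $w\in\mathcal N(c)$ and $\tau\le t$ describe a convex set of product vectors $(y_{ij}r_{ij})$. Hence $X(c,t)$ is connected.

Put $\eta=\beta t$ and $\rho=\eta\log(2+1/\eta)$. Let $n(c)$ count the cubes $B\in\mathcal B_\rho$ with $-c\in\mathcal C_\eta(B)$. By (3.1), these cubes cover $X(c,t)$. Connectedness gives $\operatorname{diam}X(c,t)\le\sqrt m\,\rho\,n(c)$.

By (3.6) and Lemma 3.1, $\int n(c)\,dc\le C$. Markov's inequality completes the proof. ∎

**Theorem 3.4** *Assume (A1)–(A3) and let $\delta\in(0,1]$. There is a set $\mathcal E\subset\mathbb B$ with $\operatorname{vol}\mathcal E\le\delta$ such that the following holds for all $c\in\mathbb B\setminus\mathcal E$ and all $\varepsilon\in(0,1]$. From any point of $\mathcal N(c)$ with duality measure $\tau^0$, the long-step method reaches $\tau\le\varepsilon$ within*

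$$C\log(2+\tau^0)+C\,\delta^{-4m-4}\log^{12m+9}(2/\varepsilon)$$

*iterations. The constant $C$ depends only on $m,\bar m,\kappa,\gamma,\sigma$.*

**Proof:** For $n=1,2,\dots$, put

$$t=2^{1-n},\qquad \delta_n=\frac{\delta}{4n^2},\qquad \eta=\beta t,\qquad \rho=\frac{C_2\,n\,t}{\delta_n}.$$

Take $C_2\ge\beta$ so large that Lemma 3.1 applies and that, by Proposition 3.3, $\operatorname{diam}X(c,t)\le\rho$ outside a set of measure $\delta_n$.

Call $B\in\mathcal B_\rho$ *thin* if

$$\nu(B)\le C_3^{-1}\delta_n^2\operatorname{vol}Z_\eta(B^+).$$

By Lemma 3.1, the union of the thin cubes has $\nu$-measure at most $C\delta_n^2/C_3$. For large $C_3$, Lemma 3.2 shows that $x^*(c)$ lies in no thin cube, except for $c$ in a second set of measure $\delta_n$.

Let $\mathcal E$ be the union of these two sets over all $n$. Then $\operatorname{vol}\mathcal E\le2\sum_n\delta_n\le\delta$.

Now fix $c\notin\mathcal E$ and $w\in\mathcal N(c)$ with $t/2<\tau\le t$. Let $B\in\mathcal B_\rho$ contain $x^*(c)$, so that $B$ is not thin. Since $x^*(c)$ belongs to the closure of $X(c,t)$, we have $x\in B^+$. We estimate the two quantities in Lemma 2.3. For the numerator, (3.1) and (3.6) give

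$$\operatorname{vol}Z\le3^m\operatorname{vol}Z_\eta(B^+)\le C\delta_n^{-2}\nu(B). \tag{3.7}$$

For the denominator, let $j=(i,k,l)$ be active at some point of $B$. Both $\tilde f_i(x)-\ell_{ik}(x)$ and $\tilde f_i(x)-\ell_{il}(x)$ are then at most $C_4\rho$, where $C_4\ge1$. Let the piece $k_0$ be maximal at $x$, and put $\lambda=\beta\tau/(C_4\rho)\le1$. By (3.3), the vectors

$$(1-\lambda)\nabla\ell_{ik_0}+\lambda\nabla\ell_{ik}\qquad\text{and}\qquad(1-\lambda)\nabla\ell_{ik_0}+\lambda\nabla\ell_{il}$$

lie in $D_i$. Hence Lemma 2.2(i) gives

$$\lambda|a_j^T\xi|\le\omega_i(\xi)\le C\tau\|G_i\xi\|\qquad\text{for all }\xi.$$

Each scenario has at most $M^2$ walls. In the positive semidefinite order, therefore,

$$\tau^2H\succeq C^{-1}(\tau/\rho)^2\sum_j\pi_ja_ja_j^T,$$

where $j$ runs over the walls active somewhere in $B$. By the Cauchy–Binet formula, the determinant of this sum is at least $\nu(B)$. Thus

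$$\det(\tau^2H)\ge C^{-1}(\tau/\rho)^{2m}\nu(B). \tag{3.8}$$

As $B$ is not thin, $\nu(B)>0$. Lemma 2.3, (3.7) and (3.8) now yield

$$\frac{\|\Delta x\|}{\tau}\le C\delta_n^{-2}(\rho/\tau)^{2m}\le C\,n^{6m+4}\delta^{-2m-2}. \tag{3.9}$$

This holds at every point of $\mathcal N(c)$ with $t/2<\tau\le t$. It therefore holds at the iterates, however they depend on $c$.

By Lemma 2.2(iii), at most $Cn^{12m+8}\delta^{-4m-4}$ iterates have $\tau\in(t/2,t]$. We sum over $n\le1+\log_2(1/\varepsilon)$. For $\tau>1$, the same lemma gives $\alpha\ge1/C$, which accounts for the first term. ∎

**Remark 3.5** The method in [19] imposes only $y_{ij}r_{ij}\ge\gamma\tau$. For fixed $\sigma>1/4$ and a start in $\mathcal N(c)$, the theorem covers this version too. Put $\Gamma=\max\{1/\gamma,\sigma/(\sigma-1/4)\}$ and suppose all products are at most $\Gamma\tau$. By (2.2),

$$\Delta y_{ij}\Delta r_{ij}\le\frac{(\sigma\tau-y_{ij}r_{ij})^2}{4y_{ij}r_{ij}}\le\frac{\Gamma\tau}{4}.$$

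The new products are then at most $\Gamma(1-\alpha+\alpha\sigma)\tau$. So the iterates stay in the neighbourhood with parameter $1/\Gamma$, and we apply (3.9) to that neighbourhood.

## 4 Conclusions and Applications

Applying Theorem 3.4 with $\delta/\phi$ gives a smoothed bound in which only the first-stage costs are random.

**Corollary 4.1** *Assume (A1)–(A3), let $\delta,\varepsilon\in(0,1]$, and let $c$ have a density on $\mathbb B$ bounded by $\phi\ge1$. With probability at least $1-\delta$, the long-step method passes from $\tau\le1$ to $\tau\le\varepsilon$ in at most $C(\phi/\delta)^{4m+4}\log^{12m+9}(2/\varepsilon)$ iterations.*

Lipschitz stability of solutions was derived from strong convexity in [13], [16], with distances of discrepancy type. For uniformly small displacements of the right-hand side, counting cubes gives a linear estimate for most costs, without any density or growth assumption.

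**Proposition 4.2** *Let $\Phi$ be a finite convex polyhedral function, $A$ a matrix and $X\subset\mathbb R^m$ a nonempty polytope. Let $z$ be an integrable random vector and $\varepsilon,\delta\in(0,1]$. Denote by $\Psi_\varepsilon(c)$ the union of the solution sets of*

$$\min\{c^Tx+\mathbb E\,\Phi(z'-Ax):x\in X\}$$

*over all random vectors $z'$ with $\|z'-z\|\le\varepsilon$ almost surely. Then $\operatorname{diam}\Psi_\varepsilon(c)\le C\varepsilon/\delta$ for all $c\in\mathbb B$ outside a set of measure at most $\delta$. Here $C$ depends only on $\Phi$, $A$ and $X$.*

**Proof:** Along $z+\lambda(z'-z)$, $0\le\lambda\le1$, the solution sets are nonempty, compact and convex, and they vary upper semicontinuously. So $\Psi_\varepsilon(c)$ is connected.

Replace the constraint by a large multiple of the $\ell_1$-distance to $X$. This penalty is exact for all $z'$ and all $c\in\mathbb B$. The integrand becomes a maximum of finitely many affine functions of $(x,z)$. Write their pairwise differences as $h_j(x,z)=a_j^Tx+e_j(z)$.

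Let $B\in\mathcal B_\varepsilon$ have centre $x_B$. A piece that is maximal at $(x,z')$, with $x\in B$, is within $C\varepsilon$ of the maximum at $(x_B,z)$. Express subgradients at $(x,z')$ relative to the first piece that is maximal at $(x_B,z)$, and take expectations. This shows that all $c$ with $\Psi_\varepsilon(c)\cap B\ne\emptyset$ lie in one translate of

$$\sum_jP(|h_j(x_B,z)|\le C\varepsilon)\,[-a_j,a_j].$$

For every $x\in B$, the $j$-th probability is at most $\vartheta_j(a_j^Tx)$, where $\vartheta_j(t)=P(|t+e_j(z)|\le C'\varepsilon)$. By Fubini's theorem, $\int\vartheta_j=2C'\varepsilon$. The substitution in Lemma 3.1 bounds the total volume of these zonotopes by $C$. We conclude as in Proposition 3.3. ∎

We return to (1.1). The exponent in Theorem 3.4 grows with $m$, but the geometry of the central path admits an exponent independent of $m$. Let $w(\tau)$ be the central point with duality measure $\tau$, let dots denote derivatives in $\tau$, and put

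$$\mathcal L(c,\varepsilon)=\int_\varepsilon^1\max_{i,j}\frac{|\dot y_{ij}|}{y_{ij}}\,d\tau.$$

Let $T(c,\varepsilon)$ be the least number of segments of a polygon in $\mathcal N(c)$ along which $\tau$ decreases from $1$ to $\varepsilon$. This is a two-sided analogue of the straight-line complexity in [1]. It is a lower bound for every method that follows such polygons.

The proof below combines averaging with an algebraic bound on the number of preimages. That combination was used for the total curvature of central paths in [5].

**Theorem 4.3** *Assume (A1)–(A3). For $\varepsilon\in(0,1]$,*

$$\int_{\mathbb B}\mathcal L(c,\varepsilon)\,dc\le C\log^2(2/\varepsilon),\qquad T(c,\varepsilon)\le C\big(\mathcal L(c,\varepsilon)+\log(2/\varepsilon)\big).$$

**Proof:** Cut the central path into arcs on which the integral of $1/\tau+\max_{i,j}|\dot y_{ij}|/y_{ij}$ is at most $\frac14\log(1/\gamma)$. On such an arc, each $y_{ij}$ and each $r_{ij}=\tau/y_{ij}$ changes by a factor of at most $\gamma^{-1/4}$. Its chord therefore lies in $\mathcal N(c)$. This proves the second inequality.

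The vector $-\tau\dot w$ is the Newton direction for $\sigma=0$. By Lemma 2.2(ii), the integrand of $\mathcal L$ is at most $C(1+\|\dot x\|)/\tau$. It remains to show, for fixed $\tau\le1$, that

$$\int_{\mathbb B}\|\dot x\|\,dc\le C\log(2/\tau). \tag{4.1}$$

For $x\in\operatorname{int}X$, let $(y_i,u_i,r_i)$ be the unique solution of

$$A_ix+W_iy_i=z_i,\qquad W_i^Tu_i+r_i=q_i,\qquad y_{ij}r_{ij}=\tau,\qquad y_i>0. \tag{4.2}$$

The barrier value $q_i^Ty_i-\tau\sum_j\log y_{ij}$ is smooth in $(x,\tau)$. Its gradient in $x$ is $g_i=-A_i^Tu_i$, its Hessian in $x$ is $\tau G_i^TG_i$, and its derivative in $\tau$ is $\psi_i=-\sum_j\log y_{ij}$.

The central path is given by $c=-\sum_ip_ig_i(x)$. This equation defines a diffeomorphism from an open set $\Omega\subset X$ onto $\operatorname{int}\mathbb B$, with $dc=\det(\tau H)\,dx$. Differentiating in $\tau$ gives $\tau H\dot x=-\sum_ip_i\nabla\psi_i$.

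Let $g_{ik}$ be the $k$-th component of $g_i$. Cramer's rule and multilinearity yield

$$\int_{\mathbb B}|\dot x_1|\,dc\le\sum_{i_1,\dots,i_m}p_{i_1}\cdots p_{i_m}\int_\Omega\big|\det(\nabla\psi_{i_1},\nabla g_{i_22},\dots,\nabla g_{i_mm})\big|\,dx. \tag{4.3}$$

Consider the map $(\psi_{i_1},g_{i_22},\dots,g_{i_mm})$ on $\operatorname{int}X$. Each fibre is the projection of a set defined by (4.2) for at most $m$ scenarios, by $m-1$ linear equations, and by prescribing $\prod_jy_{i_1j}$. The numbers of variables and conditions, and the degrees, are bounded in terms of $m$ and $\bar m$. So is the number of connected components [3]. Points with nonzero Jacobian are isolated in their fibre. By the area formula, each integral on the right of (4.3) is at most $C$ times the volume of the image of $\Omega$.

On $\Omega$, Lemma 2.1 gives $\|g_i\|\le C$. For $x,x'\in\Omega$, with primes marking the quantities at $x'$, the equations (4.2) give

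$$r_i^Ty_i'+r_i'^Ty_i=2\bar m\tau+(g_i-g_i')^T(x-x')\le C.$$

Hence $y_{ij}'/y_{ij}\le C/\tau$, and $\psi_i$ varies by at most $C\log(2/\tau)$ on $\Omega$. The image thus has volume at most $C\log(2/\tau)$. The other components of $\dot x$ are treated alike, and (4.1) follows. ∎

Finally we give lower bounds. In the next statement and its proof, all constants depend only on $\gamma$.

**Proposition 4.4** *(i) For each sufficiently small $\varepsilon$, there is a model satisfying (A1)–(A3) with $m=1$, $\kappa=2$ and $\bar m\le C$ such that*

$$T(c,\varepsilon)\ge C^{-1}\log^2(1/\varepsilon)\qquad\text{for all } |c|\le1/2.$$

*(ii) Let $m\ge2$, $0<\delta\le1/(Cm)$ and $0<\varepsilon\le(2^{-m}\delta)^C$. There is a model satisfying (A1) and (A3), with $\bar m=4m$, whose common domain lies in $[-2,2]^m$ and contains a ball of radius $1/4$, with the following property. If $c$ is uniform on a certain box in $[-2,2]^m$ with sides at least $1/(2m)$, then, with probability at least $\delta/4$,*

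$$T(c,\varepsilon)\ge C^{-1}2^m\delta^{-1}\log(1/\varepsilon).$$

**Proof:** Both models use scenarios containing a row

$$x_1+y_1^++\dots+y_k^+-y^-=\zeta_i, \tag{4.4}$$

whose recourse variables have cost $1$ and occur nowhere else. Every feasible $x_1$ will be within $\varepsilon/2$ of some $\zeta_i$.

Let $u_i$ be the multiplier of (4.4). The reduced costs are $1-u_i$ and $1+u_i$, and one of them is at least $1$. On $\mathcal N(c)$ this gives

$$\min\Big\{\sum_jy_j^+,\ y^-\Big\}\le k\tau/\gamma. \tag{4.5}$$

Let $t\ge\varepsilon$. A segment in $\mathcal N(c)$ on which $\tau\le t$ changes $x_1$ by at most $(1+4k/\gamma)t$. Otherwise it contains points with $x_1=\zeta_i\pm h$ for some $i$ and some $h>2kt/\gamma$, and their midpoint violates (4.5).

In each model we will find $\bar x_1$ and $\tau_1$ such that, on $\mathcal N(c)$,

$$\tau\varphi(\tau)/C\le|x_1-\bar x_1|\le C\tau\varphi(\tau)\qquad(\varepsilon\le\tau\le\tau_1). \tag{4.6}$$

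Here $\varphi(\tau)=\log(1/\tau)$ in (i) and $\varphi=2^m/\delta$ in (ii). For a large constant $R$, passing from level $t$ to level $t/R$ then moves $x_1$ by at least $t\varphi(t)/C$. This takes at least $\varphi(t)/C$ segments. Cutting a polygon at the levels $\tau_1R^{-n}$ adds at most one segment per level, so summation proves both claims.

(i) Take $X=[-1/2,1/2]$ and $k=\lceil2/\gamma^2\rceil$. Let the $\zeta_i$ be the midpoints of $N\ge1/\varepsilon$ equal subintervals of $X$, with $p_i=1/N$. Then $Q(x)=x^2+1/4+O(\varepsilon)$. Put $\bar x=-c/2$.

For a small constant $\tau_1$, the duality gap forces $|x|\le1/3$. The reduced costs of the first-stage slacks are then $O(\tau)$, so $c=\sum_ip_iu_i+O(\tau)$. With $d=\zeta_i-x$, the product bounds and (4.5) give

$$\frac{k\gamma\tau}{d+k\tau/\gamma}\le1-u_i\le\frac{k\tau}{\gamma d}\quad(d\ge\tau),\qquad 0\le1+u_i\le\frac{\tau}{\gamma|d|}\quad(d\le-\tau).$$

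The remaining scenarios have total probability $O(\tau)$. Summing, we obtain

$$(k\gamma-1/\gamma)\,\tau\log(1/\tau)-C\tau\le2(\bar x-x)\le(k/\gamma)\,\tau\log(1/\tau)+C\tau.$$

This proves (4.6).

(ii) Let $X$ consist of the $x\in[-2,2]^m$ with

$$s_j^\pm:=x_j\mp(x_{j-1}/2-4^{1-j})\ge0\qquad(j=2,\dots,m).$$

These inequalities are a scaled relaxation of the iterated tent map. The set $X$ contains the ball of radius $1/4$ about $(1,\dots,1)$.

Put $\tau_1=(2^{-m}\delta)^K$ with a large constant $K$, and let $\varepsilon\le\tau_1^2$. Give total probability $\tau_1$ to scenarios (4.4) with $k=1$ and $\zeta_i\in[-2,2]$. The remaining scenario has the row $y^+-y^-=0$ instead. Thus $0\le Q\le4\tau_1$ on $X$. The box of costs is

$$|c_1|\le2,\qquad |c_j-2+j/m|\le1/(4m)\quad(j\ge2).$$

Fix $c_2,\dots,c_m$. For signs $e_2,\dots,e_{m-1}$ and $\lambda\in[\delta,2\delta]$, define

$$\mu_m=2\lambda-c_m,\qquad \mu_j=e_j(c_j+\mu_{j+1}/2)\quad(2\le j<m),\qquad c_1=-\mu_2/2.$$

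Induction gives $|\mu_j|\le2c_j$, and $e_j\mu_j\ge c_j-c_{j+1}\ge1/(2m)$ for $j<m$. In particular, $c_1$ determines the signs. We obtain $2^{m-2}$ disjoint intervals of values $c_1\in[-2,2]$, each of length $2^{2-m}\delta$. Their total probability is $\delta/4$.

For such a cost vector,

$$c=\lambda\nabla s_m^++(c_m-\lambda)\nabla s_m^-+\sum_{j=2}^{m-1}|\mu_j|\nabla s_j^{e_j}. \tag{4.7}$$

Call these $m$ slacks *selected*, and let $\bar x$ be their common zero. For $j<m$, the number $4^{j-1}\bar x_j$ is a multiple of $2^{j-m}$ in $(0,1)$. Hence $\bar x\in X$, and all other slacks are at least $8^{-m}$ there. With $\xi=x-\bar x$,

$$\xi_m=\tfrac12(s_m^++s_m^-),\qquad \xi_{m-1}=s_m^--s_m^+,\qquad \xi_{j-1}=2e_j(\xi_j-s_j^{e_j})\quad(2\le j<m). \tag{4.8}$$

So the inverse of the matrix of selected gradients has entries at most $2^m$ in absolute value.

Let $w\in\mathcal N(c)$ have $\tau\le\tau_1$. The duality gap gives $c^T\xi\le(\bar m+4)\tau_1$. By (4.7), the selected slacks are at most $(\bar m+4)\tau_1/\delta$. For large $K$, (4.8) shows that all other slacks remain at least $8^{-m}/2$.

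For each first-stage constraint, average the reduced costs of its slack over the scenarios. This average times the slack lies in $[\gamma\tau,\tau/\gamma]$. In the equation $\sum_ip_iA_i^Tu_i=c$, the unselected constraints and the rows (4.4) therefore contribute at most $Cm8^m\tau_1$ in norm. For large $K$, the averages for the selected constraints differ from the coefficients in (4.7) by at most $\delta/2$. Thus

$$\frac{\gamma\tau}{4\delta}\le s_m^+\le\frac{2\tau}{\gamma\delta},$$

and the other selected slacks are at most $4m\tau/\gamma$. By (4.8), $|\xi_1|$ differs from $2^{m-2}s_m^+$ by at most $2^{m-2}\cdot12m\tau/\gamma$. For $\delta\le\gamma^2/(100m)$, this proves (4.6). ∎

Part (i) shows that the order $\log^2(1/\varepsilon)$ in Theorem 4.3 is exact. Part (ii), with $m=2$ and $\delta$ a small power of $\varepsilon$, gives cost vectors that require a power of $1/\varepsilon$ iterations. So the exceptional set in Theorem 3.4 is necessary. With $\delta$ of order $1/m$, it gives exponentially many iterations with probability of order $1/m$, although $\log(1/\varepsilon)=O(m)$ is allowed. Hence Corollary 4.1 has no counterpart that is polynomial in the dimensions, $\kappa$, $1/\delta$, $\log(1/\varepsilon)$ and the inverse width of the perturbation.

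## 5 Final Remarks

The walls between lineality regions determine both the force that displaces the first-stage iterate and the curvature that resists it. Both are measured by sums over the same determinants, to the first power in one case and to the second in the other. Averaging over the first-stage costs compares the two sums uniformly in the scenarios. For fixed $m$, $\bar m$ and $\kappa$, this takes the place of a density assumption.

The exponent $12m+9$ is not meant as a practical estimate. We do not know whether the long-step method admits an exponent independent of $m$; Proposition 4.4 only shows that it is at least $2$. As in Theorem 1.1, a starting point in the neighbourhood is taken as given. The proofs also use the common Lipschitz constant and the weight one of the first-stage constraints. They do not cover the formulation in which each first-stage constraint has the barrier weight of a single scenario, nor models with more than two stages.
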